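# Online Clustering of Contextual Cascading Bandits with Short-Lived Users

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider online clustering of contextual cascading bandits when each user leaves after $n$ rounds, possibly after one, and different rounds offer unrelated items. The goal is to match the best policy that knows the $m$ cluster vectors and their proportions. Previous bounds without separation assumptions are exponential in $\min\{m,n\}$, even for lists of length one. We propose an algorithm, *Splice-cascade*, whose regret after $N$ users is at most $\varepsilon N+\tilde O(d)\exp(\mathrm{polylog}(mnL/\varepsilon))$, where $d$ is the feature dimension and $L$ bounds the number of items per round. It needs no gap between clusters, no diversity of items and no minimum cluster size. We also show that a quasi-polynomial term is necessary. For users who come only once, we compete with the exactly optimal list and obtain the optimal order of the exponent of $L$. The results concern sample complexity, not running time.

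## 1. Introduction

A recommender usually answers a request with a ranked list. In the cascade model, the user reads from the top and stops at the first item she likes, so the system learns only about a prefix of the list (Kveton et al. 2015).

Li and Zhang (2018) added collaborative filtering to this model by letting the users fall into $m$ unknown clusters, each with its own weight vector. Their analysis waits until every user has been placed in the right cluster. This requires a gap between clusters, diverse items, and many visits from every user. They leave open what can be done for users who come only a few times, and suggest that an extra assumption, such as a common vector for all those users, might be needed.

In this paper, we show that no such assumption is needed. When each user stays for $n$ rounds, her cluster generally cannot be determined, and the cluster vectors need not be identifiable even from infinitely many users. The best one can do is the optimal policy for the true mixture of clusters. This policy diversifies its lists and uses early clicks to choose later ones. The question is how many users it takes to learn it.

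The main difficulty is that measurements cannot be repeated. Each round may have its own items, a list contains distinct items, and a click hides the rest of the list. The value of a policy can depend on correlations of high order, and methods that estimate all of them need exponentially many users. We prove that quasi-polynomially many users suffice and that polynomially many do not.

We first discuss earlier work and formulate the problem. We then give the algorithm and the upper and lower bounds. Complete proofs are in the appendices.

## 2. Related Work

Gentile, Li, and Zappella (2014) introduced online clustering of bandits. Later work allows unequal user frequencies (Li et al. 2019), weakens the assumptions on items (Li et al. 2025), or uses matrix completion (Pal et al. 2023). All of it concerns a fixed population of returning users.

For short sessions and lists of length one, Gopalan, Maillard, and Zaki (2016) use tensor methods under a rank condition. The closest work to ours assumes no such condition. With $m$ latent types, $n$ rounds and the same $L$ arms in every round, Kwon et al. (2022) learn a near-optimal policy from $\mathrm{poly}(L)+\mathrm{poly}(m,n)^{\min\{m,n\}}$ sessions. When the arms change between rounds, the problem is a reward-mixing MDP whose states do not depend on the actions. For reward-mixing MDPs, Kwon et al. (2023) give a bound with exponent $\min\{2m-1,n\}$. They also give a lower bound with exponent $\Omega(\sqrt m)$, at an accuracy exponentially small in $\sqrt m$. General latent MDPs require exponential dependence on $m$ (Kwon et al. 2021; 2024). For one-time users, ranked bandits guarantee a $1-1/e$ fraction of the optimal clicks (Radlinski, Kleinberg, and Joachims 2008).

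Our proof borrows several ideas. The estimator is a tempered posterior (Zhang 2006), and we separate estimation from exploration as in Foster et al. (2021). Growing a set of policies by a doubling argument appears in Kwon et al. (2024). Lemma 10 combines random isolation (Valiant and Vazirani 1986; Aspnes et al. 1994) with a halving argument in the spirit of Wigderson and Yehudayoff (2016). Lemma 12 is related to inequalities for population recovery (Moitra and Saks 2013; Lovett and Zhang 2015). Lemma 13 uses the log-determinant potential (Abbasi-Yadkori, Pál, and Szepesvári 2011) and extends a basis one symbol at a time, as in Kakade et al. (2023). The lower bound adapts a standard parity construction (see Chen and Moitra 2019).

## 3. Problem Setup

There are $N$ users, served one after another. Each has a *session* of $n$ rounds and a hidden vector $\theta\in[-1,1]^d$. In round $i$ the agent sees an item set $D_i\subset[-1,1]^d$ with $K\le|D_i|\le L$, and shows a list of $K$ distinct items. Item $x$ is attractive with probability $\theta^\top x\in[0,1]$. Given $\theta$, these events are independent across items and rounds. The user clicks the first attractive item, if any, and the agent sees the position of the click. The reward of a session is its number of clicks.

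**Cluster structure.** There are at most $m$ unknown vectors $\theta_j$, with unknown proportions. We write $\mu^*$ for this distribution.

**User appearance.** The vector of each user is drawn from $\mu^*$, independently of the past and of her item sets.

**Item sets.** When a user arrives, the agent is told $n$ distributions, one for each round. The sets $D_i$ are drawn from them independently and revealed round by round. The distributions are arbitrary and may be chosen by an adversary who has seen all earlier sessions. In particular, they may be point masses on disjoint sets. We take their supports to be finite, and no bound depends on the size of the supports.

A *policy* chooses each list from the history of the current session. Let $V_t(\pi)$ be the expected reward of policy $\pi$ on user $t$. If the agent uses $\pi_t$ on user $t$, its regret is
$$R(N)=\mathbb E\sum_{t=1}^N\Big(\max_\pi V_t(\pi)-V_t(\pi_t)\Big).$$
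Li and Zhang (2018) compare with an agent that is also told the cluster of each user. That regret equals $R(N)$ plus the value of this extra information, which is lost even if $\mu^*$ is known. Thus $R(N)$ is the part that learning can remove.

## 4. Algorithm and Results

### Notations

Fix a session. A *type* $\theta$ assigns an attraction probability to every item of every round. A *prior* is a finitely supported distribution on types, and a *model* is a prior with at most $m$ atoms.

Let $P^\pi_\theta$ be the law of the transcript of policy $\pi$, including its random choices. For a signed measure $\nu$ on types, put
$$P^\pi_\nu=\sum_\theta\nu(\theta)P^\pi_\theta,\qquad \|\nu\|_\pi=\|P^\pi_\nu\|_1,\qquad \|\nu\|=\max_\pi\|\nu\|_\pi .$$
For $T\subseteq[n]$, let $\|\nu\|_T$ be the same maximum over policies that act and observe only in the rounds of $T$. We write $h^2(P,Q)=\sum_o(\sqrt{P(o)}-\sqrt{Q(o)})^2$.

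### Algorithm

The algorithm keeps weights on a finite set $\mathcal M$ of models. Their vectors lie on a grid of spacing $1/(dnKN^2)$ in $[-1,1]^d$, their proportions are multiples of $1/(mN^2)$, and their attraction probabilities are clipped to $[0,1]$. Exploration relies on the following lemma, which is the main technical result.

**Lemma 1.** There is an absolute constant $c$ with the following property. Let $\gamma\in(0,1)$ and $\delta=\exp(-\ln^c(8mnL/\gamma))$. For every session and every prior $\bar\mu$, there is a policy $\pi$ such that all models $\mu',\mu''$ satisfy
$$\|\mu'-\bar\mu\|_\pi\le\delta\ \text{ and }\ \|\mu''-\bar\mu\|_\pi\le\delta\quad\Longrightarrow\quad\|\mu'-\mu''\|\le\gamma .$$

Thus agreement under one policy forces agreement under all policies. The prior $\bar\mu$ may have any number of atoms.

**Algorithm 1: Splice-cascade**

Given $\varepsilon$, set $\gamma=\varepsilon/(3n)$ and let $q_1$ be uniform on $\mathcal M$. For $t=1,\dots,N$:

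1. Receive the session of user $t$. Let $\pi^e_t$ be the policy of Lemma 1 for $\bar\mu_t=\sum_\mu q_t(\mu)\mu$.
2. With probability $\gamma$, set $\pi_t=\pi_t^e$. Otherwise draw $\mu\sim q_t$ and let $\pi_t$ be optimal for $\mu$.
3. Run $\pi_t$ and observe the transcript $\tau_t$.
4. Set $q_{t+1}(\mu)\propto q_t(\mu)\sqrt{P_\mu^{\pi_t}(\tau_t)}$, keeping $q_t$ if all these numbers vanish.

### Analysis

**Theorem 2.** There is an absolute constant $c$ such that, for every $\varepsilon\in(0,1)$, Splice-cascade satisfies
$$R(N)\le\varepsilon N+d\ln(2dN)\,\exp\!\big(\ln^c(8mnL/\varepsilon)\big).$$

When $n=1$, the benchmark is the list with the highest click probability for the whole population. A simpler exploration policy then gives a sharper bound.

**Corollary 3.** When $n=1$, the exploration policy can be chosen so that, for an absolute constant $c$,
$$R(N)\le\varepsilon N+d\ln(2dN)\,m^c\,(2L)^{c\ln(3K/\varepsilon)}.$$

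Neither additive term can be made polynomial.

**Theorem 4.** In each of the following cases, every algorithm has the stated regret on some instance with deterministic item sets.

(a) If $K=1$, $n,L\ge2$, $m=2^{n-1}$, $d=nL$ and $N\le L^n/4$, then $R(N)\ge N/8$.

(b) If $n=1$, $L>K\ge2$, $m=2^{K-1}$, $d=L$ and $N\le\frac12\binom LK$, then $R(N)\ge N/(4m)$.

Taking $L=m$ and $\varepsilon=1/16$ in (a) shows that Theorem 2 needs a term $\exp(\Omega(\ln^2m))$. Taking $\varepsilon=1/(8m)$ and $L$ large in (b) shows that the exponent of $L$ in Corollary 3 has the optimal order in the worst case.

**Proof sketch for Theorem 2.** Given Lemma 1, a standard estimation bound limits the number of users on which the weights are inaccurate. The policy in Lemma 1 splits the rounds into random blocks. It probes a few rounds of one block and follows a stored plan in each of the others.

The analysis has four parts. First, quasi-polynomially many probes determine the effect of all lists on those few rounds. Second, polynomials in the block outcomes split the population into signed pieces, each concentrated near one type in the distance measured by the stored plans. Third, if the stored plans capture all large distances between types, correlations of low order determine each piece on a random subset of the rounds. Analytic continuation extends the resulting agreement to all rounds. Fourth, if the stored plans miss a large distance, we add a plan. Positivity of the proportions shows that it doubles a distance between two atoms of *every* model still consistent with $\bar\mu$. This can happen only $O(m^2\ln(2n))$ times. ∎

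### Extensions to Generalized Linear Rewards

Lemma 1 does not use linearity, which enters only through $\ln|\mathcal M|$.

**Theorem 5.** Suppose that the attraction probability is $\varphi(\theta^\top x)$ for a known $\kappa$-Lipschitz function $\varphi:\mathbb R\to[0,1]$. Then Theorem 2 and Corollary 3 hold with $\ln(2dN)$ replaced by $\ln(2dN(1+\kappa))$.

### Discussions

For $K=1$ and any inverse-polynomial accuracy, Theorem 2 replaces the exponential bound of Kwon et al. (2023) by a quasi-polynomial one in our setting. It also covers lists of any length. Their result allows states that depend on the actions, which ours does not, and it has a better dependence on $\varepsilon$ when $m$ is constant.

We do not determine the best $c$ in Theorem 2. The lower bound gives $c\ge2$, while our proof gives a value of a few hundred. The algorithm enumerates exponentially many models. It also needs the distributions of the item sets within a session, although this is no restriction when $n=1$.

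## 5. Conclusions

Online clustering of cascading bandits remains possible when users leave too soon to be clustered. Quasi-polynomially many users are sufficient, and in the worst case necessary, to match the best policy that knows the clusters. The exact exponent for long sessions and the case of item sets that depend on earlier actions remain open.

## A. Proof of Theorem 2

Round $\mu^*$ to a model $\mu^\circ\in\mathcal M$. At most $nK$ items are examined in a session, so sessions under the two models can be coupled to differ with probability at most $2/N^2$. Replacing $\mu^*$ by $\mu^\circ$ therefore changes the regret by at most $6n$. We now assume that the data come from $\mu^\circ$.

Let
$$\Phi_t=\sum_{\mu\in\mathcal M}\prod_{s<t}\sqrt{P^{\pi_s}_\mu(\tau_s)/P^{\pi_s}_{\mu^\circ}(\tau_s)}.$$
Then $\Phi_1=|\mathcal M|$ and $\Phi_t\ge1$. Given the past, the session and $\pi_t$, the ratio $\Phi_{t+1}/\Phi_t$ has mean $1-\frac12\mathbb E_{\mu\sim q_t}h^2(P^{\pi_t}_\mu,P^{\pi_t}_{\mu^\circ})$. Jensen's inequality and $\|P-Q\|_1^2\le4h^2(P,Q)$ give
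$$\mathbb E\sum_t e_t\le\frac{8\ln|\mathcal M|}{\gamma},\qquad\text{where } e_t=\mathbb E_{\mu\sim q_t}\|\mu-\mu^\circ\|_{\pi_t^e}^2 .$$

Suppose that $e_t\le\gamma\delta^2/4$. By convexity, $\|\bar\mu_t-\mu^\circ\|_{\pi^e_t}\le\delta/2$. By Markov's inequality, a sample $\mu\sim q_t$ has $\|\mu-\mu^\circ\|_{\pi_t^e}\le\delta/2$ with probability at least $1-\gamma$. In that case Lemma 1 gives $\|\mu-\mu^\circ\|\le\gamma$, and the optimal policy for $\mu$ loses at most $n\gamma$. Including exploration, the expected regret on user $t$ is at most $3n\gamma=\varepsilon$.

The expected number of other users is at most $32\ln|\mathcal M|/(\gamma\delta)^2$. Hence
$$R(N)\le\varepsilon N+\frac{32\,n\ln|\mathcal M|}{\gamma^2\delta^2}+6n. \tag{1}$$
Since $\ln|\mathcal M|=O(md\ln(2dmnKN))$, the theorem follows after increasing $c$. ∎

### Proof of Corollary 3

Apply Lemma 13 with $T=\{1\}$, $r=1$ and $\eta=\gamma$. Explore by placing a uniformly random member of $\mathcal L_T$ at the top of the list. This policy $\pi$ satisfies $\Delta_T(\nu)\le Q\|\nu\|_\pi$ for every $\nu$. So the conclusion of Lemma 1 holds with $\delta=\gamma/(4Q^2)$, and (1) applies. ∎

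### Proof of Theorem 5

Divide the spacing of the grid by $\lceil1+\kappa\rceil$ and use $\varphi$ in place of clipping. The proofs above are otherwise unchanged. ∎

## B. Proof of Lemma 1

### Definitions

Fix the session and $\bar\mu$. Put $k=2m$ and $\Lambda=\ln(8mnL/\gamma)$.

The *outcome* $o_i$ of round $i$ consists of the item set and the click position. A *rule* $a_i$ maps item sets to lists, and $P_\theta(o_i|a_i)$ is the law of the outcome. A deterministic policy chooses $a_i$ from the earlier outcomes. A *plan* $a=(a_1,\dots,a_n)$ fixes all rules in advance.

Consider a deterministic policy on a set $S$ of rounds, a subset $T\subseteq S$ and a type $\theta_0$. Then
$$\sum_{o}\Big|\sum_\theta\nu(\theta)\prod_{i\in T}P_\theta(o_i|a_i)\Big|\prod_{i\in S\setminus T}P_{\theta_0}(o_i|a_i)\le\|\nu\|_T, \tag{2}$$
because a policy on $T$ can simulate the other rounds from $\theta_0$.

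For a plan $a$ and a nonempty set $\mathcal G$ of plans, define
$$\rho_a(\theta,\theta')=\sum_ih^2\big(P_\theta(\cdot|a_i),P_{\theta'}(\cdot|a_i)\big),\qquad\rho_{\mathcal G}=\max_{a\in\mathcal G}\rho_a,\qquad\rho_*=\max_a\rho_a .$$
These are at most $2n$, and their square roots satisfy the triangle inequality.

Let $B$ and $R$ be the numbers in Lemma 11. A *colouring* puts each round, independently and uniformly, in one of the blocks $I_0,\dots,I_B$. A *test* on block $b\ge1$ is a function $u_b(\theta)=P^a_\theta(E)$, where $a\in\mathcal G$ and the event $E$ depends only on the outcomes in $I_b$. A *test polynomial* is a linear combination of products $u_1\cdots u_B$. Its *weight* is the sum of the absolute values of the coefficients. For a function $u$ on types, $u\nu$ denotes the measure $\theta\mapsto u(\theta)\nu(\theta)$.

We call $\nu$ *null* for $\mathcal G$ if, with probability at least $1-\eta$ over the colouring,
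$$\|u_1\cdots u_B\,\nu\|_T\le\eta\quad\text{for all tests $u_b$ and all $T\subseteq I_0$ with $|T|\le r$.} \tag{3}$$

The parameters are chosen in the following order:
$$R_1=8000R^3,\qquad R_2=21R_1,\qquad p=\frac1{2e^{36}RR_2},\qquad \beta=\frac17\Big(\frac{\gamma}{2k^2}\Big)^{16/p^8},$$
$$r_1=\Big\lceil\log_2\frac{3e^{R+1}k^3}{\beta^3}\Big\rceil,\qquad w_0=\frac{\beta}{6k^2e^R(1+2n)^{r_1}},$$
$$r=r_1+2\lceil2R+\ln(1/w_0)\rceil,\qquad\eta=w_0e^{-R}(2n)^{-r}.$$
Let $Q$ be given by Lemma 13 for this $r$ and $\eta$, and put
$$G=\lceil m^2\log_2(2n+1)\rceil+1,\qquad\delta_0=\frac{\eta^2}{4Q^2(n+1)^rG^B}.$$
Since $B,R\le\Lambda^{O(1)}$, we have $\ln(G/\delta_0)\le\Lambda^{O(1)}$.

### The exploration policy

**Lemma 6.** If $|\mathcal G|\le G$, there is a policy $\pi_{\mathcal G}$ such that any two models within $\delta_0$ of $\bar\mu$ in $\|\cdot\|_{\pi_{\mathcal G}}$ have a null difference.

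**Proof.** The policy independently draws a colouring, uniform plans $a^1,\dots,a^B\in\mathcal G$, and a uniform pair $(T,A)$ with $|T|\le r$ and $A\in\mathcal L_T$. Here $\mathcal L_T$ comes from Lemma 13, so there are at most $(n+1)^rQ$ pairs. In the rounds of $T$, it places the items of $A$ at the top of the list. In the other rounds of $I_b$, $b\ge1$, it follows $a^b$. In the remaining rounds it uses a fixed rule.

Each of the two models $\mu$ has $\Delta_T(\mu-\bar\mu)\le(n+1)^rQ\delta_0\le1/Q$ for every $T$, so Lemma 13 applies. Let $\nu$ be their difference. Given the colouring, let $\Gamma$ be the sum of $\|\nu\|_\pi$ over the policies $\pi$ obtained by fixing $(a^1,\dots,a^B,T,A)$. Then
$$\mathbb E\Gamma\le2\delta_0(n+1)^rQG^B=\eta^2/(2Q).$$
So $\Gamma\le\eta/(2Q)$ with probability at least $1-\eta$. For $T\subseteq I_0$, independence of the rounds given the type yields $\Delta_T(u_1\cdots u_B\nu)\le\Gamma$. Lemma 13 now gives (3). ∎

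### Transferring distances between models

**Lemma 7.** Let $\mu,\mu'$ be models whose difference is null. Let $a$ be a plan with $\rho_a\le2\rho_{\mathcal G}+1$ on all pairs of atoms of $\mu$. Then for every atom $\theta'$ of $\mu'$ of mass $w\ge w_0$, some atom $\theta_0$ of $\mu$ satisfies
$$\rho_{\mathcal G}(\theta',\theta_0)+\rho_a(\theta',\theta_0)\le R_1\ln(e/w).$$

**Proof.** Let $\Theta$ be the union of the two supports, and let $\theta_0$ be the atom of $\mu$ nearest to $\theta'$ in $\rho_{\mathcal G}$. Take the count of Lemma 9(b) for the plan $a$ and the pair $(\theta',\theta_0)$. Let $Y$ be its value on $I_0$, and put $\sigma(\theta)=\sqrt{s(\theta)/(B+1)}$ and $\sigma_0=\sigma(\theta_0)$.

Apply Lemma 11 to $\Theta$. By Lemma 9(a) and Markov's inequality, we can fix a colouring for which (3) holds, $\Xi\le4e^R$, and
$$\mathbb E_\theta\exp\big((\sqrt Y-\sigma(\theta))^2/2\big)\le12k\quad\text{for all }\theta\in\Theta. \tag{4}$$
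Let $U=U_{\theta'}$ and $j=\lceil2R+\ln(1/w)\rceil$, so that $2j\le r$. Since $U\ge0$ on $\Theta$,
$$w\le\int U\,d\mu'\le\int U\,d\mu+e^R\eta\le4\exp\big(R-\rho_{\mathcal G}(\theta',\theta_0)/R\big)+w/2 .$$
Thus $\rho_{\mathcal G}(\theta',\theta_0)\le Rj$.

Next put $Z=|\sqrt Y-\sigma_0|$. Let $\theta$ be an atom of $\mu$ and write $\rho=\rho_{\mathcal G}(\theta,\theta')$. The choice of $\theta_0$ gives $\rho_{\mathcal G}(\theta,\theta_0)\le4\rho$. Hence $(\sigma(\theta)-\sigma_0)^2\le\rho_a(\theta,\theta_0)\le8\rho+1$, and
$$Z^2\le2(\sqrt Y-\sigma(\theta))^2+16\rho+2 .$$
Together with (4) and $U(\theta)\le4e^{R-\rho/R}$, this gives
$$U(\theta)\,\mathbb E_\theta e^{Z^2/(16R)}\le60ke^R. \tag{5}$$

Let $f(x)=x(x+\sigma_0)$ and $x_0=\sqrt{32Rj}$. We have $f(Z)/2\le|Y-\sigma_0^2|\le2f(Z)$. Also $f(Z)\le f(x_0)\max\{1,Z^2/x_0^2\}$, so
$$f(Z)^{2j}\le f(x_0)^{2j}e^{Z^2/(16R)} .$$
The function $(Y-\sigma_0^2)^{2j}$ is a combination of indicators of events on at most $2j$ rounds of $I_0$, with total weight at most $(2n)^{2j}$. By (3) and (5),
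$$w\,\mathbb E_{\theta'}(Y-\sigma_0^2)^{2j}\le60ke^R(2f(x_0))^{2j}+e^R(2n)^{2j}\eta\le61ke^R(2f(x_0))^{2j}.$$
Since $61ke^R/w\le4^j$, we obtain
$$\mathbb E_{\theta'}f(Z)^{2j}\le(8f(x_0))^{2j}\le f(8x_0)^{2j}.$$
Jensen's inequality gives $\mathbb E_{\theta'}Z\le8x_0$. By (4), $\mathbb E_{\theta'}|\sqrt Y-\sigma(\theta')|\le\sqrt{2\ln(12k)}\le x_0$. So $|\sigma(\theta')-\sigma_0|\le9x_0$, and Lemma 9(b) gives $\rho_a(\theta',\theta_0)\le1+81Rx_0^2$. The claim follows from $j\le3R\ln(e/w)$. ∎

### When the stored plans suffice

**Lemma 8.** Let $\mu',\mu''$ be models with a null difference $\nu$. Put $w(\theta)=\max\{\mu'(\theta),\mu''(\theta)\}$, and call $\theta$ *heavy* if $w(\theta)\ge w_0$. Suppose that all heavy $\theta,\theta'$ satisfy
$$\rho_*(\theta,\theta')\le R_2\Big(\rho_{\mathcal G}(\theta,\theta')+\ln\frac e{w(\theta)}+\ln\frac e{w(\theta')}\Big). \tag{6}$$
Then $\|\nu\|\le\gamma$.

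**Proof.** Apply Lemma 11 to the set $\Theta$ of heavy types. Form $S$ by keeping each round of $I_0$ independently with probability $(B+1)p\le1$. Then $S$ contains each round independently with probability $p$.

Write $\rho_*(\theta,\theta')=\sum_ig_i$, where $g_i\in[0,2]$ is the largest value of $h^2$ in round $i$, and put $\rho_S(\theta,\theta')=\sum_{i\in S}g_i$. Since $e^{18g}-1\le e^{36}g/2$ on $[0,2]$, we have $\mathbb Ee^{18\rho_S}\le e^{\rho_*/(4RR_2)}$. So
$$\Xi'=\sum_{\theta,\theta'\in\Theta}\exp\Big(18\rho_S(\theta,\theta')-\frac{\rho_*(\theta,\theta')}{4RR_2}\Big)$$
has mean at most $k^2$. With probability at least $1-3\beta$, (3) holds, $\Xi\le e^R/\beta$ and $\Xi'\le k^2/\beta$. We show that $\|\nu\|_S\le\beta$ on this event.

Fix $\theta_1\in\Theta$, and let $\nu_1$ be the restriction of $W_{\theta_1}\nu$ to $\Theta$. Let $\theta_0\in\Theta$ minimize
$$\mathcal E(\theta)=\rho_{\mathcal G}(\theta,\theta_1)/R+\ln(e/w(\theta)).$$
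By (6) and the triangle inequality, $\rho_*(\theta,\theta_0)\le4RR_2\,\mathcal E(\theta)$. Hence
$$|\nu_1(\theta)|\le e\,\Xi\,e^{-\mathcal E(\theta)}\le e\,\Xi\exp\Big(-\frac{\rho_*(\theta,\theta_0)}{4RR_2}\Big). \tag{7}$$

Fix a deterministic policy on $S$. Define a polynomial in $z$, with values indexed by transcripts, by
$$\Phi(z)(o)=\sum_\theta\nu_1(\theta)\prod_{i\in S}\big(P_{\theta_0}+z(P_\theta-P_{\theta_0})\big)(o_i|a_i).$$
We must bound $\|\Phi(1)\|_1$.

For distributions $P,P'$ and $|z|=2$,
$$\|P+z(P'-P)\|_1\le1+18h^2(P,P').$$
To see this, use $|1+v|\le1+\operatorname{Re}v+\min\{|v|^2/2,2|v|\}$. The linear terms sum to zero. If an outcome has probabilities $x,x'$, its remainder is at most $2(x'-x)^2/x$ when $x'\le4x$, and at most $4(x'-x)$ otherwise. Both are at most $18(\sqrt{x'}-\sqrt x)^2$.

Summing over outcomes from the last round backwards and using (7) gives $\|\Phi(z)\|_1\le e\,\Xi\,\Xi'$ for $|z|=2$. By Cauchy's estimate, the coefficients of degree above $r_1$ have total norm at most $e\,\Xi\,\Xi'2^{-r_1}\le\beta/(3k)$.

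For $T\subseteq S$ with $|T|\le r_1$, (3) gives $\|\nu_1\|_T\le e^R(\eta+kw_0)$. Expanding the products of differences and using (2), the coefficients of degree at most $r_1$ have total norm at most
$$\sum_{|T|\le r_1}2^{|T|}e^R(\eta+kw_0)\le(1+2n)^{r_1}e^R\cdot2kw_0=\beta/(3k).$$

There are at most $k$ pieces $\nu_1$, and they sum to the restriction of $\nu$ to $\Theta$. The rest of $\nu$ has total absolute mass at most $kw_0\le\beta/3$. Thus $\|\nu\|_S\le\beta$ on the event above. Since always $\|\nu\|_S\le2$, we get $\mathbb E\|\nu\|_S\le7\beta$. Lemma 12 gives $\|\nu\|\le2k^2(7\beta)^{p^8/16}=\gamma$. ∎

### Choosing the plans

Let $\mathcal G_1$ contain one arbitrary plan. Given $\mathcal G_1,\dots,\mathcal G_s$, let $\mathcal C_s$ be the set of models within $\delta_0$ of $\bar\mu$ under each of $\pi_{\mathcal G_1},\dots,\pi_{\mathcal G_s}$. Stop if all $\mu',\mu''\in\mathcal C_s$ satisfy $\|\mu'-\mu''\|\le\gamma$.

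Otherwise take a pair that violates this bound, and write $\mathcal G=\mathcal G_s$. By Lemmas 6 and 8, (6) fails for two heavy types $\theta',\theta''$. Let $a$ attain $\rho_*(\theta',\theta'')$, and put $\mathcal G_{s+1}=\mathcal G\cup\{a\}$.

We claim that every $\mu\in\mathcal C_s$ has a pair of atoms with $\rho_a>2\rho_{\mathcal G}+1$. If some $\mu$ does not, Lemmas 6 and 7 give atoms $\theta_0',\theta_0''$ of $\mu$ close to $\theta',\theta''$. The triangle inequality yields
$$\rho_a(\theta',\theta'')\le3\big(\rho_a(\theta',\theta_0')+\rho_a(\theta_0',\theta_0'')+\rho_a(\theta_0'',\theta'')\big),$$
$$\rho_a(\theta_0',\theta_0'')\le1+6\big(\rho_{\mathcal G}(\theta_0',\theta')+\rho_{\mathcal G}(\theta',\theta'')+\rho_{\mathcal G}(\theta'',\theta_0'')\big).$$
Therefore
$$\rho_a(\theta',\theta'')\le3+18\rho_{\mathcal G}(\theta',\theta'')+18R_1\Big(\ln\frac e{w(\theta')}+\ln\frac e{w(\theta'')}\Big).$$
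This implies (6) for $\theta',\theta''$, a contradiction.

Suppose that a plan is added at stage $s$, and take any $\mu\in\mathcal C_s$. This model lies in every earlier $\mathcal C_{s'}$. So each of the first $s$ additions doubles $1+\rho_{\mathcal G}$ on some pair of its atoms. These quantities never decrease and lie in $[1,2n+1]$. Hence $s\le m^2\log_2(2n+1)$, and the process stops at a stage $s\le G$.

Let $\pi$ choose uniformly among $\pi_{\mathcal G_1},\dots,\pi_{\mathcal G_s}$. Every model within $\delta_0/G$ of $\bar\mu$ under $\pi$ belongs to $\mathcal C_s$. This proves Lemma 1. ∎

## C. Proof of Theorem 4

In both cases the items are standard basis vectors. A few *special* items have attraction probabilities given by a binary vector of odd weight, and all others have probability $1/2$. There is one equally likely cluster for each such vector. The attraction indicators of any set that misses a special item are then independent fair bits.

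(a) Give each round its own $L$ items, and choose one special item per round uniformly. Until the agent selects all special items in one session, it sees only fair bits. So it does this within $N$ sessions with probability at most $N/L^n\le1/4$.

The conditional click probability is $1/2$ except in the last round of such a session. Each session therefore earns at most $n/2+1/8$ in expectation. An agent that knows the special items can play them in the first $n-1$ rounds and deduce whether the last one is attractive. It earns $n/2+1/4$.

(b) Choose $K$ special items uniformly among the $L$. A list of all of them is always clicked, while any other list is clicked with probability $1-2^{-K}$. By the same argument, the agent plays the special set within $N$ sessions with probability at most $N/\binom LK\le1/2$. So $R(N)\ge2^{-K}N/2=N/(4m)$.

These bounds hold on average over the special items, and hence for some choice of them. ∎

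## D. Technical Lemmas

A *count* on a plan $a$ is given by a set $E_i$ of outcomes for each round. Its value on a set $I$ of rounds is $\sum_{i\in I}\mathbf 1\{o_i\in E_i\}$. We write $s(\theta)=\sum_{i=1}^nP_\theta(E_i|a_i)$.

**Lemma 9.**

(a) If $Y$ is a sum of independent Bernoulli variables, then $\mathbb E\exp((\sqrt Y-\sqrt{\mathbb EY})^2/2)\le3$. This applies to the value of a count on one block, where the mean is $s(\theta)/(B+1)$ and the expectation includes the colouring.

(b) Every count on $a$ satisfies $(\sqrt{s(\theta)}-\sqrt{s(\theta')})^2\le\rho_a(\theta,\theta')$. For each pair $\theta,\theta'$, some count on $a$ satisfies
$$\rho_a(\theta,\theta')\le1+4\log_2(8n)\big(\sqrt{s(\theta)}-\sqrt{s(\theta')}\big)^2 .$$

**Proof.** (a) Let $s=\mathbb EY$. The exponent in Chernoff's bound at $y$ is $y\ln(y/s)-y+s\ge(\sqrt y-\sqrt s)^2$. So $\mathbb P(|\sqrt Y-\sqrt s|\ge x)\le2e^{-x^2}$, and integration gives the claim.

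(b) The first inequality is the Euclidean triangle inequality. For the second, consider a pair $(i,o)$ whose probabilities under the two types are $x>x'$. It contributes $v^2x$ to $\rho_a$, where $v=1-\sqrt{x'/x}$. Pairs with $v\le(2n)^{-1/2}$ contribute at most $1$ in total.

Group the other pairs by which type has the larger probability and by the interval $(2^{-\ell-1},2^{-\ell}]$ containing $v$. There are at most $\log_2(8n)$ groups. The count formed by one group has $(\sqrt{s(\theta)}-\sqrt{s(\theta')})^2\ge4^{-\ell-1}\sum x$, which is at least a quarter of the contribution of that group. Choose the group with the largest contribution. ∎

Put
$$H=\lceil\log_2k\rceil,\quad J=2H,\quad F=\lceil16J(J+1)\ln(2k)\rceil,\quad C=(2k^2+1)^F,\quad C_1=(6kC^2)^H .$$

**Lemma 10.** Let $|\Theta|\le k$, and give each $\theta\in\Theta$ a position $x(\theta)\in\mathbb R^M$, where $M\le k^2$. Measure distances in $\ell_\infty$. Suppose that for each of $HF$ blocks, each coordinate $g$, each sign $\varsigma$ and each real $\tau$, we have a *switch* $z:\Theta\to[0,1]$. It equals $0$ where $\varsigma x_g\le\tau-1$ and $1$ where $\varsigma x_g\ge\tau+1$. Among polynomials whose monomials contain at most one switch per block, the following exist.

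(a) A family of total weight at most $C_1$ that formally sums to $1$. The support in $\Theta$ of each member has diameter at most $4JH$.

(b) For each $\theta$, a polynomial of weight at most $C_1$ that is nonnegative on $\Theta$ and at least $1$ at $\theta$. Its support in $\Theta$ lies within distance $4JH$ of $\theta$.

**Proof.** We first construct a splitting identity for any nonempty $\Theta'\subseteq\Theta$. Let $\bar x_g$ be a median of $x_g$ on $\Theta'$. For $\iota=(g,\varsigma)$, put $y_\iota=\varsigma(x_g-\bar x_g)$. For $1\le\ell\le J$, each block has a switch $z_{\iota,\ell}$ that is $0$ where $y_\iota\le2\ell-2$ and $1$ where $y_\iota\ge2\ell$. It is nonzero on at most half of $\Theta'$.

Call a point *far* if its distance from $\bar x$ exceeds $2J$. For a far point, let $n_\ell=\#\{\iota:y_\iota>2\ell\}$. Since $n_J\ge1$ and $n_0\le2^J$, some $\ell\in[J]$ has $n_{\ell-1}\le2n_\ell$. Choose $j\in[J+1]$ with $2n_{\ell-1}\le2^j<4n_{\ell-1}$, and let $\mathcal I$ contain each index independently with probability $2^{-j}$. With probability at least
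$$n_\ell2^{-j}(1-n_{\ell-1}2^{-j})\ge1/16,$$
exactly one index of $\mathcal I$ has $y_\iota>2\ell-2$, and that index has $y_\iota>2\ell$. Then $1-\sum_{\iota\in\mathcal I}z_{\iota,\ell}$ vanishes at the point, whichever block is used.

Draw $F$ independent triples $(\ell,j,\mathcal I)$, with $\ell$ and $j$ uniform, and use a different block for each. By a union bound, for some draw the product $W$ of the $F$ resulting factors vanishes at every far point. Telescoping gives the formal identity
$$1=W+\sum_\alpha z_\alpha V_\alpha . \tag{8}$$
The support of $W$ in $\Theta'$ has diameter at most $4J$. Each $z_\alpha$ is a switch whose support $\Theta_\alpha\subseteq\Theta'$ has at most $|\Theta'|/2$ points, and its block does not occur in $V_\alpha$. The weight of $W$ and the total weight of the $V_\alpha$ are each at most $C$.

We now prove both claims for sets of at most $2^i$ points, with $iF$ blocks, weight $(6kC^2)^i$ and distance $4Ji$. For $i=0$, use the constant $1$. For the induction step, use (8) on $F$ blocks and the induction hypothesis for each $\Theta_\alpha$ on the other blocks.

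For (a), take $W$ and the products of each $z_\alpha V_\alpha$ with the members of the family for $\Theta_\alpha$.

For (b), first suppose that $z_\alpha(\theta)\ge1/(2C)$ for some $\alpha$. Let $U_\theta$ be $2Cz_\alpha$ times the polynomial for $\theta$ in $\Theta_\alpha$. If there is no such $\alpha$, then (8) gives $W(\theta)\ge1/2$. In particular, every point with $W<0$ falls under the first case, and in the second case we may put
$$U_\theta=2W+2C\sum_{\theta'\in\Theta':\,W(\theta')<0}U_{\theta'} .$$
This is nonnegative because $|W|\le C$, and it is at least $1$ at $\theta$. The point $\theta$ and all the $\theta'$ lie in the support of $W$, so the distance grows by at most $4J$. The weight grows by a factor of at most $6kC^2$. ∎

**Lemma 11.** There are $B,R\le\Lambda^{O(1)}$, depending only on $m$ and $n$, with $R\ge4(B+1)\log_2(8n)$ and $e^R\ge61k$, such that the following holds. Let $\mathcal G$ be a nonempty set of plans and $\Theta$ a nonempty set of at most $k$ types. There is a function $\Xi$ of the colouring with $\mathbb E\Xi\le e^R$. For every colouring, there are test polynomials $W_\theta,U_\theta$ ($\theta\in\Theta$) of weight at most $e^R$ such that
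$$\sum_{\theta\in\Theta} W_\theta=1,\qquad U_\theta\ge0\text{ on }\Theta,\qquad U_\theta(\theta)\ge1,$$
$$\max\{|W_\theta(\theta')|,U_\theta(\theta')\}\le\Xi\,e^{-\rho_{\mathcal G}(\theta,\theta')/R}\quad\text{for all }\theta'\in\Theta .$$

**Proof.** We use the scales $\lambda=1,2,4,\dots,2^{\lceil\log_2n\rceil}$. Let $b_0$ be their number, put $B=b_0HF$, and give each scale its own $HF$ blocks.

For each pair in $\Theta^2$, take a plan attaining $\rho_{\mathcal G}$ and the count of Lemma 9(b). Index these counts by $g$, and put $\sigma_g=\sqrt{s_g/(B+1)}$. Then
$$\rho_{\mathcal G}(\theta,\theta')\le1+4(B+1)\log_2(8n)\,\|\sigma(\theta)-\sigma(\theta')\|_\infty^2 . \tag{9}$$
Let $Y_{g,b}$ be the value of count $g$ on $I_b$. With expectations conditional on the colouring, put
$$\Xi_0=\sum_{g,b,\theta}\mathbb E_\theta\exp\big((\sqrt{Y_{g,b}}-\sigma_g(\theta))^2/2\big).$$
Then $\Xi_0\ge1$, and $\mathbb E\Xi_0\le3Bk^3$ by Lemma 9(a).

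At scale $\lambda$, use the positions $x=\sigma/\lambda$. The test $\theta\mapsto\mathbb P_\theta(\varsigma\sqrt{Y_{g,b}}>\lambda\tau)$ becomes a switch when we reset it to $0$ or $1$ where required. This changes it by at most $\Xi_0e^{-\lambda^2/2}$. Apply Lemma 10 to these switches, and then put the tests back in their place. A polynomial of weight $\omega$ changes on $\Theta$ by at most $\omega\epsilon_\lambda$, where
$$\epsilon_\lambda=\min\{1,B\Xi_0e^{-\lambda^2/2}\}.$$

*Construction of $W_\theta$.* Form all products of one member of the family in Lemma 10(a) per scale. They sum to $1$ and have total weight at most $C_1^{b_0}$. Fix one product, of weight $\omega$. Let $\lambda(\theta')$ be the largest scale whose factor, evaluated with switches, vanishes at $\theta'$. Put $\lambda(\theta')=0$ if there is none. Evaluated with tests, the product has absolute value at most $\omega B\Xi_0e^{-\lambda(\theta')^2/2}$ at $\theta'$.

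Assign the product to a type $\theta$ minimizing $\lambda(\cdot)$. Both $\theta$ and $\theta'$ lie in the support of the switch polynomial at the next scale above $\lambda(\theta')$. Hence
$$\|\sigma(\theta)-\sigma(\theta')\|_\infty\le4JH\max\{1,2\lambda(\theta')\}. \tag{10}$$
If there is no next scale, (10) follows from $0\le\sigma_g\le\sqrt n$. Let $W_\theta$ be the sum of the products assigned to $\theta$.

*Construction of $U_\theta$.* At each scale, take the polynomial of Lemma 10(b), evaluate it with tests, and add the constant $C_1\epsilon_\lambda$. The result has weight at most $2C_1$, is nonnegative on $\Theta$, and is at least $1$ at $\theta$. It is at most $2C_1\epsilon_\lambda$ where the switch polynomial vanishes. Let $U_\theta$ be the product over the scales. With $\lambda(\theta')$ defined as before, (10) holds and
$$U_\theta(\theta')\le(2C_1)^{b_0}B\Xi_0e^{-\lambda(\theta')^2/2}.$$

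In both constructions, (9) and (10) give $\rho_{\mathcal G}(\theta,\theta')\le R(1+\lambda(\theta')^2/2)$ for a suitable $R\le\Lambda^{O(1)}$. Put $\Xi=e(2C_1)^{b_0}B\Xi_0$. Since $b_0\ln(2C_1)\le\Lambda^{O(1)}$, we can increase $R$ to meet the remaining conditions. ∎

**Lemma 12.** Let $\nu$ be a difference of two models. Let $S$ contain each round independently with probability $p\in(0,1/2]$. If $\mathbb E\|\nu\|_S\le\alpha$ for some $\alpha\in(0,1]$, then $\|\nu\|\le2k^2\alpha^{p^8/16}$.

**Proof.** Fix a deterministic policy $\pi$ and an atom $\theta_0$ of $\nu$. For a transcript drawn from $P^\pi_{\theta_0}$, put
$$u_{\theta,i}=\frac{P_\theta(o_i|a_i)}{P_{\theta_0}(o_i|a_i)}-1,\qquad\Psi(z)=\sum_\theta\nu(\theta)\prod_{i=1}^n(1+zu_{\theta,i}),\qquad M(z)=\mathbb E|\Psi(z)|^{1/2}.$$
Each $u_{\theta,i}$ is at least $-1$ and has conditional mean at most $0$.

Consider the sector $|\arg z|\le\pi/16$, $|z|\le1.05$. For $z$ in this sector and $u\ge-1$, we claim that
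$$|1+zu|^{1/2}\le1+\tfrac12u\operatorname{Re}z . \tag{11}$$
Put $v=u\operatorname{Re}z\ge-1.05$ and $\tau=\tan\arg z$. Taking fourth powers, (11) follows from $\tau^2\le(1+v)/2+v^2/16$. The left side is below $0.04$. The right side increases with $v$ and exceeds $0.04$ at $v=-1.05$.

By (11), each product in $\Psi$ has $\mathbb E|\cdot|^{1/2}\le1$. The square root is subadditive, so $M\le k$ on the sector.

For real $z\in[0,p]$, $\Psi(z)$ is the average of $\sum_\theta\nu(\theta)\prod_{i\in T}(1+u_{\theta,i})$ over a set $T$ that contains each round independently with probability $z$. By (2) and the monotonicity of $\|\nu\|_T$ in $T$, we have $\mathbb E|\Psi(z)|\le\alpha$. So $M\le\sqrt\alpha$ on $[0,p]$.

A finite sum of log-subharmonic functions is log-subharmonic, so $\ln M$ is subharmonic unless $M\equiv0$. The map $\zeta=(z/1.05)^8$ takes the sector to the right half of the unit disc. It takes $[0,p]$ to $[0,s]$, where $s=(p/1.05)^8$, and it takes $1$ to $\zeta_1=1.05^{-8}$.

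Off $[-s,s]$, let $\omega(\zeta)$ be the root of $\omega+1/\omega=2\zeta/s$ with $|\omega|<1$. This function is analytic and is purely imaginary on the imaginary axis. It satisfies $|\omega|\le s/(2-s)\le0.51s$ on $|\zeta|=1$, and $\omega(\zeta_1)\ge s/(2\zeta_1)\ge0.73s$. The subharmonic function
$$\ln(M/k)+\tfrac12\ln(1/\alpha)\,(\operatorname{Re}\omega-0.51s)$$
therefore has upper limit at most $0$ at every boundary point of the half disc slit along $[0,s]$. The maximum principle gives $M(1)\le k\alpha^{0.1s}\le k\alpha^{p^8/16}$.

On transcripts for which $\theta_0$ has the largest likelihood among the atoms, $|\Psi(1)|\le2$. These transcripts contribute at most $\sqrt2M(1)$ to $\|\nu\|_\pi$. Summing over $\theta_0$ completes the proof. ∎

For the last lemma, fix $T\subseteq[n]$ and write $D=(D_i)_{i\in T}$. A *selection* $A$ picks a subset of each $D_i$, $i\in T$, as a function of the item sets seen so far in $T$. It is *feasible* if it picks at most $K$ items per round. Let $\chi_A$ be the indicator that no picked item is attractive. Then $\chi_A\chi_{A'}=\chi_{A\cup A'}$. For feasible $A$, the agent can observe $\chi_A$ by placing the picked items at the top of the lists.

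**Lemma 13.** Let $r\ge1$ and $\eta\in(0,1)$. There is a number
$$Q\le m^{O(1)}(2rL)^{O(r\ln(3K)+\ln(1/\eta))}$$
with the following property. For every prior $\bar\mu$ and every $T$ with $|T|\le r$, there is a family $\mathcal L_T$ of at most $Q$ feasible selections. Write
$$\Delta_T(\nu)=\sum_{A\in\mathcal L_T}\mathbb E_D\Big|\sum_\theta\nu(\theta)\,\mathbb E_\theta[\chi_A|D]\Big| .$$
If models $\mu',\mu''$ satisfy $\Delta_T(\mu'-\bar\mu)\le1/Q$ and $\Delta_T(\mu''-\bar\mu)\le1/Q$, then every function $u$ from types to $[0,1]$ satisfies
$$\|u(\mu'-\mu'')\|_T\le\eta/2+Q\,\Delta_T\big(u(\mu'-\mu'')\big).$$

**Proof.** Put $K'=\lfloor(K-1)/2\rfloor$, and call a selection *small* if it picks at most $K'$ items per round. Let
$$\xi=\frac{\eta}{36rK(2K+1)^r},\quad\ell=\Big\lceil\log_2\frac8{\xi^2}\Big\rceil,\quad M=m(rL+1)^\ell,\quad q_0=\Big\lfloor\frac{16M^2}{\xi^4}\Big\rfloor+1,$$
$$Q=\max\big\{(q_0+1)^2(L+1)^{2r},\ 8q_0/\xi^2,\ (2K+1)^rq_0\big\}.$$

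*The family.* We choose small selections $A_1,A_2,\dots$, allowing repetitions. Given $A_1,\dots,A_q$, define
$$\mathrm{err}(A,D)=\min_{c\in\mathbb R^q}\Big\{\mathbb E_{\bar\mu}\Big[\Big(\chi_A-\sum_jc_j\chi_{A_j}\Big)^2\,\Big|\,D\Big]+\|c\|_2^2\Big\}\in[0,1].$$
While $q<q_0$ and some small $A$ has $\mathbb E_D\,\mathrm{err}(A,D)>\xi^2$, append it. Let $A_0$ be the empty selection.

Number the items of every item set. Call a selection *constant* if in each round it picks the available items with certain fixed numbers, at most $K-2K'\in\{1,2\}$ of them. Let $\mathcal L_T$ consist of all $A_j\cup A_{j'}\cup E$ with $0\le j,j'\le q$ and $E$ constant. These are feasible, and there are at most $Q$ of them.

*The process stops with $q<q_0$.* Let $\mu$ be either of the two models. Given $D$, let $\bar\Sigma$ and $\Sigma$ be the Gram matrices of $\chi_{A_1},\dots,\chi_{A_q}$ under $\bar\mu$ and $\mu$. By the Schur complement formula, appending $A$ multiplies $\det(I+\bar\Sigma)$ by $1+\mathrm{err}(A,D)$. Hence
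$$\mathbb E_D\ln\det(I+\bar\Sigma)\ge q\xi^2/2 .$$

Fix $D$ and a type. If item $x$ is unattractive with probability $v_x$, the indicator of this event is $v_x+\sqrt{v_x(1-v_x)}\,\phi_x$. Here the $\phi_x$ are independent with mean $0$ and variance $1$, and degenerate items have no such term. Expand $\chi_A=\sum_{V\subseteq A}c_V\prod_{x\in V}\phi_x$. Then
$$\sum_V2^{|V|}c_V^2=\prod_{x\in A}v_x(2-v_x)\le1 .$$
So the terms with $|V|>\ell$ have squared norm at most $\xi^2/8$. Over all atoms of $\mu$, the other terms span a space of dimension at most $M$. Thus $\Sigma=\Sigma_1+\Sigma_2$ with both parts positive semidefinite, $\operatorname{rank}\Sigma_1\le M$, $\operatorname{tr}\Sigma_1\le q$ and $\operatorname{tr}\Sigma_2\le q\xi^2/8$.

Let $\epsilon(D)$ be the largest absolute entry of $\bar\Sigma-\Sigma$. Then $\mathbb E\epsilon(D)\le1/Q$ and $\bar\Sigma\preceq\Sigma+q\epsilon(D)I$. Concavity of $\ln\det$ gives
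$$\frac{q\xi^2}2\le M\ln(1+q)+\frac{q\xi^2}8+\frac{q^2}Q\le M\sqrt q+\frac{q\xi^2}4 .$$
So $q<q_0$, and every small $A$ has $\mathbb E_D\,\mathrm{err}(A,D)\le\xi^2$.

*Approximation under $\mu$.* For small $A$, let $f_A=\sum_jc_j(D)\chi_{A_j}$ be the minimizer. Its coefficients satisfy $\|c(D)\|_1\le\sqrt{q_0}$. In what follows, $L^2$ norms include the randomness of $D$.

Suppose that $A'=A\cup E$ is small and $E$ picks at most one item in total. Put $Z=\chi_Ef_A-f_{A'}$. Then $\|Z\|_{L^2(\bar\mu)}\le2\xi$. For each $D$, the function $Z^2$ is a combination of the indicators indexed by $\mathcal L_T$, with weight at most $4q_0$. Therefore
$$\mathbb E_\mu Z^2\le4\xi^2+4q_0/Q\le9\xi^2 .$$
The same bound holds for $1-f_{A_0}$. Since $\chi_{A'}-f_{A'}=\chi_E(\chi_A-f_A)+Z$, adding one item at a time gives
$$\|\chi_A-f_A\|_{L^2(\mu)}\le3\xi(rK'+1)\le3rK\xi\quad\text{for every small }A .$$

Any feasible $A$ splits as $A'\cup A''\cup E$, where $A',A''$ are small and $E$ picks at most $K-2K'$ items per round. By Cauchy–Schwarz,
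$$\mathbb E_\mu|\chi_A-f_{A'}f_{A''}\chi_E|\le9rK\xi .$$
For each $D$, this approximation is a combination of the indicators indexed by $\mathcal L_T$, with weight at most $q_0$. It is the same for both models. With $\nu=\mu'-\mu''$, we obtain
$$\mathbb E_D\Big|\sum_\theta u(\theta)\nu(\theta)\,\mathbb E_\theta[\chi_A|D]\Big|\le18rK\xi+q_0\Delta_T(u\nu). \tag{12}$$

*Arbitrary policies.* Fix a deterministic policy on $T$ and a sequence of click positions. The lists then depend only on the item sets seen so far. In each round, the indicator of a click at a given position is the difference of the no-click indicators of two prefixes. The indicator of no click is a single such term. Summed over all sequences of click positions, these expansions have at most $(2K+1)^r$ terms, each bounded by (12). This proves the lemma. ∎
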